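# The Dimension-Free Sample Complexity of Weakly-Convex-Concave Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much data is needed to find a nearly $\epsilon$-stationary solution of a stochastic min-max problem. The sample losses are Lipschitz, weakly convex in the min variable and concave in the max variable, and the domains are bounded but of unrestricted dimension. We prove that every estimator needs $\Omega(\epsilon^{-6}/\log^3(1/\epsilon))$ samples in the worst case, even if it sees each sampled loss in full, reuses it freely and has unlimited computing power. The known one-pass $O(\epsilon^{-6})$ method is therefore statistically optimal up to logarithmic factors. When, in addition, the gradient of every sample loss in the max variable is Lipschitz in both variables, we give a stagewise method that needs only $O(\epsilon^{-5})$ samples and subgradient evaluations.

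## 1 Introduction

The goal of this paper is to identify the statistical cost of solving

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E\,F(x,y,\xi), \tag{1}$$

where $F$ is weakly convex in $x$ and concave in $y$. A leading example is distributionally robust learning with non-convex losses. Liu, Rafique, Lin and Yang [12, 14] showed that a stagewise primal-dual method finds a nearly $\epsilon$-stationary solution of the equivalent minimization problem with $O(\epsilon^{-6})$ stochastic subgradients, in any dimension. Without concavity, exponentially many queries can be necessary even for a stationary point of $f$ [2], so we keep concavity throughout.

The exponent six has persisted for smooth problems as well [20]. Wu, Gu and Yang [17] proved that it is optimal for *zero-respecting* gradient methods, which move only in coordinates that a gradient has revealed. Song and Xu [15] extended this to zero-respecting methods that evaluate one sample at a non-adaptive batch of points.

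These results restrict how the data is accessed, so they do not say how much data is needed. A learner holding a training set can make many passes over it, or solve empirical problems to global optimality. This distinction between oracle complexity and sample complexity was emphasized for convex minimization by Foster et al. [8]. It matters for (1), because uniform convergence gives $\widetilde O(d\epsilon^{-4})$ samples for smooth problems in dimension $d$ [19]. We therefore ask *whether any use of the data can improve on $\epsilon^{-6}$ without paying for the dimension.* The answer depends on the smoothness of the sample losses in $y$.

- When each sample loss is Lipschitz, weakly convex in $x$ and concave in $y$, we prove that every estimator needs $\Omega(\epsilon^{-6}/\log^3(1/\epsilon))$ samples in sufficiently high dimension. To the best of our knowledge, this is the first lower bound with exponent six that places no restriction on the algorithm.
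- When each $\nabla_yF(\cdot,\cdot,\xi)$ is also Lipschitz, we prove that $O(\epsilon^{-5})$ samples suffice, with each sample evaluated at no more than two points. This rate was known for convex-composite problems, in which the random part of $F$ is linear in $y$ [18]. It does not contradict [15], whose sample losses are concave only on average.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\pi_{\mathcal X}$ for the projection onto $\mathcal X$, and $(\cdot)_+$ for the coordinatewise positive part. Let $\psi(x)=\max_{y\in\mathcal Y}f(x,y)$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 1.** *(1) $\mathcal X$ and $\mathcal Y$ are compact convex subsets of Euclidean spaces, with diameters at most $D$; (2) for every $\xi$, the loss $F(x,y,\xi)$ is $\rho$-weakly convex in $x$ and concave in $y$ on these spaces; (3) its partial subgradients in $x$ and supergradients in $y$ have norm at most $M$ on $\mathcal X\times\mathcal Y$.*

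**Assumption 2.** *For every $\xi$, all $x,x'\in\mathcal X$ and all $y,y'$,*
$$\|\nabla_yF(x,y,\xi)-\nabla_yF(x',y',\xi)\|\le L_x\|x-x'\|+L_y\|y-y'\|.$$
*We put $L=\max\{2L_x^2/\rho,\,4L_y\}$ and take $L>0$.*

As in [4, 12], we measure stationarity by the Moreau envelope with $\gamma=1/(2\rho)$:

$$\psi_\gamma(x)=\min_{x'\in\mathcal X}\{\psi(x')+\rho\|x'-x\|^2\},\qquad \nabla\psi_\gamma(x)=2\rho(x-x^+),$$

where $x^+$ is the unique minimizer. A point $x$ is *nearly $\epsilon$-stationary* if $\|\nabla\psi_\gamma(x)\|\le\epsilon$. Under Assumption 1, the method of [12, Theorem 1] attains $\mathbb E\|\nabla\psi_\gamma\|^2\le\epsilon^2$ with $O(\epsilon^{-6})$ samples.

An *estimator* is any measurable, possibly randomized map from $n$ independent samples to a point $\hat x\in\mathcal X$. It knows $F$, $\mathcal X$ and $\mathcal Y$. Only the distribution of $\xi$ is unknown.

## 3 A Lower Bound and a Stagewise Primal-Dual Method

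Our main result is the following.

**Theorem 1.** *For all $\rho,M,D>0$ there is $c>0$ such that, for every sufficiently small $\epsilon$, there are finite-dimensional sets $\mathcal X,\mathcal Y$ and a loss $F$ satisfying Assumption 1 with the following property. For every estimator that uses*
$$n\le \frac{c}{\epsilon^{6}\log^3(1/\epsilon)}$$
*samples, there is a distribution of $\xi$ under which $\Pr(\|\nabla\psi_\gamma(\hat x)\|\le\epsilon)\le 1/10$.*

The dimension grows very quickly with $1/\epsilon$, and we have not optimized it.

As in oracle lower bounds [1], the instance is a sequence of about $\epsilon^{-2}$ tasks. Here each task is to find a vector correlated with a hidden mean of size about $\epsilon^2$. Any solution is unusually correlated with about $\epsilon^{-4}$ training samples, by the fingerprinting principle [3, 5]. Those samples then become uninformative about the later tasks, which is in the spirit of lower bounds for adaptive data analysis [10, 16]. The main difficulty is to make *every* nearly stationary point solve all the tasks, although the estimator may output any point it likes. One penalty used for this purpose is modeled on Feldman's construction [7]. The proof is in Appendix A.

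Under Assumption 2 the rate improves. Algorithm 1 keeps the proximal stages of [12] and tracks the dual gradient by the recursive estimator of [6, 13]. The dual iterate may cross all of $\mathcal Y$ in one stage, so smoothness alone does not control this estimator. Sample-wise concavity does, through a co-coercivity argument like that of [11].

---

**Algorithm 1** Stagewise Primal-Dual Method with Recursive Dual Gradients

**Input:** $z_0=(x_0,y_0)\in\mathcal X\times\mathcal Y$, integers $K,S,q,n_1,n_2$, step sizes $\alpha,\beta$.

**for** $k=0,\dots,K-1$ **do**

1. If $q$ divides $k$, let $v_k$ be the average of $\nabla_yF(z_k,\xi)$ over $n_1$ fresh samples. Otherwise let $v_k$ be $v_{k-1}$ plus the average of $\nabla_yF(z_k,\xi)-\nabla_yF(z_{k-1},\xi)$ over $n_2$ fresh samples.
2. Set $z^0=z_k$. For $t=0,\dots,S-1$, draw $\xi$, take $g\in\partial_xF(z^t,\xi)$, and set
$$x^{t+1}=\pi_{\mathcal X}[x^t-\alpha(g+2\rho(x^t-x_k))],$$
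$$y^{t+1}=\pi_{\mathcal Y}[y^t+\beta(v_k+\nabla_yF(z^t,\xi)-\nabla_yF(z_k,\xi))].$$
3. Let $z_{k+1}$ be uniformly random among $z^0,\dots,z^{S-1}$.

**Output:** $\hat x$, uniformly random among $x_0,\dots,x_{K-1}$.

---

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $0<\epsilon\le1$. With the parameters given in Appendix B, Algorithm 1 satisfies $\mathbb E\|\nabla\psi_\gamma(\hat x)\|^2\le\epsilon^2$. The total number of samples and subgradient evaluations is*
$$O\big(\sqrt L\,\epsilon^{-5}+(1+L)\,\epsilon^{-4}\big),$$
*where the constant depends only on $\rho$, $M$ and $D$.*

## 4 Conclusion

For Lipschitz, weakly-convex-concave sample losses on bounded domains, the dimension-free sample complexity of near stationarity is $\epsilon^{-6}$ up to logarithmic factors. A Lipschitz dual gradient lowers it to $O(\epsilon^{-5})$. We have not shown that the latter rate is optimal when samples can be reused.

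## A Proof of Theorem 1

We build an unscaled instance in Hilbert spaces. At the end we restrict it to finite dimension and rescale it.

The letters $c,C$ denote positive absolute constants. Let $\theta>0$ be sufficiently small, let $1\le T\le\theta^{-2}$ be an integer, and set

$$\tau=\theta^4,\quad \delta=\theta^8,\quad J=\lceil12\log_2(1/\theta)\rceil,\quad N=(T+1)J-1,\quad \omega=\tfrac1{100},\quad w_k=\omega2^{-kJ}.$$

An integer $d$ is chosen last. The notation $o(1)$ refers to $d\to\infty$ with $\theta$ and $T$ fixed.

### A.1 Tasks that use up samples

**The distribution.** Let $H=\lceil\tau/\delta\rceil$ and $\Omega=\{\pm1\}^d\times\{0,\frac1H,\dots,\frac{H-1}H\}$. A *node* of depth $k\le T$ is a word $v\in\Omega^k$. For each such node and each label $\ell\in\mathbb Z^k$, draw an independent hidden vector $e_{v,\ell}\sim\mathcal N(0,I_d/d)$.

Given the hidden vectors, a sample $\xi=(Z_v)_v$ is generated from the root downward. The root has the empty label, and

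$$Z_v=\theta e_{v,\ell(v)}+W_v,\qquad \ell(v,b,o)=\big(\ell(v),\lfloor\delta\langle b,Z_v\rangle/\tau+o\rfloor\big),$$

where the $W_v\sim\mathcal N(0,I_d/d)$ are independent. Running this recursion with all $W_v=0$ defines labels $\ell^*(v)$. Put $e_v^*=e_{v,\ell^*(v)}$.

**Candidates.** A candidate is $q=(q_1,\dots,q_T)$, where $q_k=(q_v)_{v\in\Omega^{k-1}}$ and $q_v\in\mathbb R^d$. It defines a random path from the root. Let $a_v^2$, with $a_v>0$, be the probability of visiting $v$. Let $u_v$ be the projection of $q_v/a_v$ onto the ball of radius $24$. From $v$, the path chooses $b$ with probability proportional to $e^{\langle b,u_v\rangle/\delta}$, and independently chooses $o$ uniformly.

Relative to a uniform step, the likelihood ratio of a step has second moment $\prod_i(1+\tanh^2(u_{v,i}/\delta))\le e^{576/\delta^2}$. Hence every function $\vartheta\ge0$ of the path satisfies

$$\sup_q\mathbb E_q\vartheta\le e^{288T/\delta^2}(\mathbb E_{\rm unif}\,\vartheta^2)^{1/2}. \tag{2}$$

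The factor in (2) does not depend on $d$.

Let $\hat Z_v$ be the projection of $Z_v$ onto the ball of radius $2$. Define

$$E_k(q,\xi)=(a_v\hat Z_v/\theta)_{v\in\Omega^{k-1}},\qquad S_k(q,\xi)=\langle q_k,E_k(q,\xi)\rangle .$$

We call $S_k$ the $k$-th *score*. Note that $\|E_k\|\le2/\theta$. A bar denotes the expectation over $\xi$ given the hidden vectors.

**Lemma 1.**

*(a) $\|E_k(q,\xi)-E_k(q',\xi)\|\le\frac2\theta\sum_{i<k}(48/\delta)^{k-i}\|q_i-q_i'\|$.*

*(b) $\operatorname{Var}_\xi S_k(q,\xi)\le o(1)\|q_k\|^2$, uniformly in $q$ and the hidden vectors.*

*(c) With probability $1-o(1)$ over the hidden vectors, for all $q$ and $k$,*
$$\|\bar E_k(q)-(a_ve_v^*)_v\|\le3\theta,\qquad \big|\|\bar E_k(q)\|-1\big|\le4\theta .$$

*Proof.* (a) The square roots of the step probabilities form a unit vector. It is $1/(2\delta)$-Lipschitz in $u_v$, because its derivative in a direction $h$ has squared norm $\operatorname{Var}\langle b,h\rangle/(4\delta^2)$. Since $a_vu_v$ is the projection of $q_v$ onto the ball of radius $24a_v$,
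$$a_v'\|u_v-u_v'\|\le\|q_v-q_v'\|+48|a_v-a_v'|.$$
So the vector of $a$-values of the children of $v$ changes by at most $(48/\delta)(|a_v-a'_v|+\|q_v-q'_v\|)$. Take the Euclidean norm over $v$ and induct on the depth.

(b) For $k=1$, use the Gaussian Poincaré inequality. For $k\ge2$, write $S_k=\sum_va_vX_v$, where $|X_v|\le2\|q_v\|/\theta$. Given $Z_{\rm root}$, distinct subtrees of the root are independent. The conditional law of $X_v$ depends only on $\langle b,Z_{\rm root}\rangle$, where $b$ is the first sign vector of $v$.

Gebelein's inequality [9] states that square-integrable functions of two jointly Gaussian variables with correlation $r$ have correlation at most $|r|$ in absolute value. Thus
$$|\operatorname{Cov}(X_v,X_{v'})|\le4\theta^{-2}\|q_v\|\|q_{v'}\|\,|\langle b,b'\rangle|/d,$$
which is trivially true also when $b=b'$. By Cauchy–Schwarz,
$$\operatorname{Var}S_k\le4\theta^{-2}\|q_k\|^2(\mathbb E\langle b,b'\rangle^2)^{1/2}/d,$$
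where $b,b'$ are independent first steps. Finally, $\mathbb E\langle b,b'\rangle^2\le d+(24/\delta)^4$.

(c) While $\ell=\ell^*$, the arguments of the next two floors differ by an $\mathcal N(0,\delta^2/\tau^2)$ variable. Averaging over $o$, the floors differ with probability at most $2\delta/\tau$. Hence
$$\mathbb E_q\Pr\nolimits_\xi(\ell(v)\ne\ell^*(v))\le2T\delta/\tau\le2\theta^2.$$
Moreover, $\|\mathbb E_\xi\hat Z_v/\theta-e_v^*\|\le2\Pr_\xi(\ell(v)\neq\ell^*(v))+\vartheta_v$, where
$$\vartheta_v=\mathbb E_\xi\big[\|\hat Z_v-Z_v\|/\theta+|\|e_{v,\ell(v)}\|-1|\big]+|\|e_v^*\|-1|.$$
Labels depend only on proper ancestors. So for fixed $v$, both $e_{v,\ell(v)}$ and $e_v^*$ have law $\mathcal N(0,I_d/d)$, and $\mathbb E\vartheta_v^4=o(1)$. By (2), $\sup_q\mathbb E_q\vartheta_v^2\to0$ in probability. Both claims follow, as $2\sqrt2<3$. ∎

**Lemma 2.** *Let a candidate $\hat q$ with all $\|\hat q_k\|\le1$ be computed from $n\le T/\theta^2$ samples. Then, over the hidden vectors and the samples,*
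$$\Pr\big(\bar S_k(\hat q)\ge1/5\text{ for all }k\big)\le Cn\theta^2/T+o(1).$$

*Proof.* Draw a path according to $\hat q$, using fresh randomness. Let $I_v$ be the set of samples whose label at $v$ is $\ell^*(v)$. These sets decrease along the path, starting from size $n$. We bound the decrease at a node $v$ of depth $k-1$ on the path.

Call $v$ *regular* if $\|e_v^*\|\le2$ and the matrix $(W_v^1,\dots,W_v^n)$ has operator norm at most $2$ and entries at most $d^{-1/4}$ in absolute value. By (2),
$$\mathbb E\big[(1+\|e^*_v\|^2)\,1\{v\text{ is not regular}\}\big]=o(1).$$

The labels of the samples are functions of the data. So, given the data, the hidden vectors are independent Gaussians with covariance at most $I_d/d$. Condition also on the path and on the hidden vectors of smaller depth. Then $e_v^*$ has mean $\theta(1+\theta^2|I_v|)^{-1}\sum_{i\in I_v}Z_v^i$. Put $t_v=\langle u_v,e_v^*\rangle$, and substitute $Z_v^i=\theta e_v^*+W_v^i$. This gives
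$$\sum_{i\in I_v}\langle u_v,W_v^i\rangle=t_v/\theta+o(1)\quad\text{in probability}. \tag{3}$$

Suppose that $v$ is regular, $t_v\ge1/24$, and the error in (3) is at most $1$. Let $m$ terms of the sum be at least $2\tau$. Since $n\tau\le1$, we have $1/(24\theta)\le3+48\sqrt m$, so $m\ge c/\theta^2$.

For each of these samples, consider $\delta\langle b,W_v^i\rangle$ as a function of the next step. Its variance is at most $4\delta^2$. Its mean is $\langle u_v,W_v^i\rangle+o(1)$, because $|\tanh t-t|\le t^2$. It is therefore at least $\tau$ with probability at least $1/2$, in which case sample $i$ leaves $I_v$. So the expected decrease of $|I_v|$ is at least
$$c\theta^{-2}\big(\Pr(t_v\ge1/24)-o(1)\big).$$

If $\bar S_k(\hat q)\ge1/5$ and Lemma 1(c) holds, then $\sum_va_v\langle\hat q_v,e_v^*\rangle\ge1/5-3\theta$. In this sum:

- irregular nodes contribute $o(1)$ in probability;
- regular nodes with $\|\hat q_v\|>24a_v$ contribute at most $1/12$;
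- the remaining nodes contribute at most $1/24+48\sum_{v:\,t_v\ge1/24}a_v^2$.

Hence $\sum_{v:\,t_v\ge1/24}a_v^2\ge c$, outside an event of probability $o(1)$. Summing the expected decreases over $k$ proves the lemma. ∎

Through the end of the proof of Lemma 6, we fix hidden vectors satisfying Lemma 1(c).

### A.2 Measuring violation at every scale

Write $p=(w_kq_k)_k$, and let $P=\{p:\|q_k\|\le1\text{ for all }k\}$. Let $P_j$ be the closed $2^{-j}$-neighborhood of $P$.

Fix a smooth nondecreasing function $\chi$ that is constant near $0$, with $\chi'\le1$ and $\chi(t)=t$ for $t\ge1/8$. Then $\chi(t)\ge t$ everywhere, and $\chi(t)<1/8$ for $t<1/8$. We merge the scores into one violation by the recursion

$$V_0=-\frac{w_0}4,\qquad r_k=\Big(\frac{V_{k-1}}{w_k}+\frac14,\ \frac12-S_k\Big),\qquad V_k=w_k\Big(\chi(\|(r_k)_+\|)-\frac14\Big).$$

It follows that

$$V_{k-1}\le V_k,\qquad S_k\ge\tfrac14-V_k/w_k,\qquad (V_k)_+\le(V_{k-1})_++w_k(\tfrac12-S_k)_+. \tag{4}$$

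Regard $V_k$ as a function of the *scaled scores* $(w_iS_i)_i$, and call its gradient $-\alpha^k$. Induction gives the following facts.

- We have $\alpha^k\ge0$ and $\|\alpha^k\|\le1$, and $\alpha^k$ is $C/w_k$-Lipschitz.
- If $\alpha_i^k>0$, then $S_i<1/2$.
- If $V_k\ge-w_k/8$, then $\|\alpha^k\|=1$. The induction applies because a positive first coordinate of $r_k$ forces $V_{k-1}>-w_{k-1}/8$.

Consider a *level* $j$ with $J\le j\le N$, and let $k=\lfloor j/J\rfloor$. Let $\mathcal A_j$ be a set of equally spaced unit vectors in $\mathbb R_+^2$ that contains both coordinate vectors. Choose the angular gap between $\frac12\omega2^{-(j-kJ)/2}$ and $\omega2^{-(j-kJ)/2}$. Define

$$g_{j\nu}=2^jw_k\big(\langle\nu,r_k\rangle-\tfrac14\big),\qquad g_j=\max_{\nu\in\mathcal A_j}g_{j\nu},\qquad U_j=2^j(V_k)_+ .$$

For $j<J$, set $\mathcal A_j=\emptyset$ and $g_j=U_j=0$. If $g_j>0$, a maximizing $\nu$ is supported on the positive coordinates of $r_k$.

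The argument $(p,\xi)$ means that these quantities are computed from the scores $S_i(q,\xi)$. The argument $(p)$ means that they are computed from $\bar S_i(q)$. By Lemma 1(b),

$$\sup_{j,\nu}\ \sup_{p\in P_j}\ \mathbb E_\xi|g_{j\nu}(p,\xi)-g_{j\nu}(p)|=o(1). \tag{5}$$

**Lemma 3.** *Let $p\in P$.*

*(a) At $p$, we have $(1-\omega)U_j-\omega\le(g_j)_+\le U_j$ and $2U_j\le U_{j+1}\le2U_j+2\omega$.*

*(b) There are vectors $G_{j\nu}(p,\xi)$ of norm at most $2/\theta$ such that, for $p'\in P_j$ and $\varrho=2^j\|p'-p\|$,*
$$\big|g_{j\nu}(p',\xi)-g_{j\nu}(p,\xi)-2^j\langle G_{j\nu}(p,\xi),p'-p\rangle\big|\le\theta(\varrho+\varrho^2).$$
*The same holds without $\xi$, with $\|G_{j\nu}(p)\|\le1+4\theta$. If $g_{j\nu}(p)=g_j(p)>0$, then also $\|G_{j\nu}(p)\|\ge1-4\theta$.*

*(c) If $g_j(p)<1$, then $\sum_\nu(2-g_{j\nu}(p))^{-2}\le C$, and at most $C/\theta$ vectors $\nu$ have $g_{j\nu}(p)\ge-\theta^{-2}$.*

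*(d) For $j<N$ and $0<h\le\omega/2$, there is $p'\in P$ with $2^j\|p'-p\|\le4h$ such that*
$$g_i(p')\le\max\{0,g_i(p)-h/3\}\quad(i=j,j+1),\qquad U_i(p')\le U_i(p)+16h\quad(i\le j+1).$$

*Proof.* Part (a) follows from (4) and the choice of angular gap.

(b) For $i\le k=\lfloor j/J\rfloor$ we have $\|q_i'\|\le101$. By Lemma 1(a) and $2^{-J}/\delta\le\theta^4$,
$$w_i\big(S_i(q',\xi)-S_i(q,\xi)\big)=\langle E_i(q,\xi),p_i'-p_i\rangle+{\rm err}_i,\qquad\|{\rm err}\|\le C\theta^2\|p'-p\|. \tag{6}$$
The same holds for the means. In particular, the vector of scaled mean scores is $2$-Lipschitz on $P$.

Put $\alpha=(\nu_1\alpha^{k-1},\nu_2)$ and $G_{j\nu}=-(\alpha_iE_i)_{i\le k}$, using $\bar E_i$ in the version without $\xi$. Linearizing $V_{k-1}$ adds an error of at most
$$C2^jw_{k-1}^{-1}\theta^{-2}\|p'-p\|^2\le C\theta^{10}\varrho^2.$$
For a maximizing $\nu$ with $g_j(p)>0$, the facts above give $\|\alpha\|=1$.

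(c) By (a), $U_j\le2$. Let $\phi$ be the angle between $\nu$ and $(r_k)_+$, or between $\nu$ and a coordinate vector if $(r_k)_+=0$. Then
$$g_{j\nu}\le2-\tfrac14\omega2^{j-kJ}(1-\cos\phi).$$
So the $m$-th closest $\nu$ satisfies $2-g_{j\nu}\ge\max\{1,c(m-1)^2\}$. Both claims follow.

(d) Let $k=\lfloor j/J\rfloor$ and $\mathcal K=\{k,\lfloor(j+1)/J\rfloor\}\setminus\{0\}$. Put $t_i=\alpha^{k-1}_i(p)$ for $i<k$, put $t_i=1$ for $i\in\mathcal K$, and put $t_i=0$ otherwise. Set
$$q_i'=q_i+\frac{2^{-j}ht_i}{w_i}\Big(\frac{\bar E_i(q)}{\|\bar E_i(q)\|}-q_i\Big).$$
Then $p'\in P$ and $2^j\|p'-p\|\le4h$, which gives the bound on $U_i$. By (6), the $i$-th scaled score increases by $2^{-j}ht_i(\|\bar E_i\|-\bar S_i)$, up to an error vector of norm $C\theta^22^{-j}h$.

We claim that, for $i\in\mathcal K$, every coordinate of $w_ir_i$ that is positive at $p'$ has decreased by at least $2^{-j}h/3$.

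- For the second coordinate, positivity gives $\bar S_i(q)\le1/2+C\theta$, and the claim follows.
- For the first coordinate with $i=k$, positivity gives $V_{k-1}(p)\ge-w_{k-1}/8$. Thus $\|\alpha^{k-1}(p)\|=1$, and $V_{k-1}$ decreases by at least $2^{-j}h(1/2-C\theta)$.
- For the first coordinate with $i=k+1$, positivity gives $k\ge1$ and $V_k(p')=w_k(\|r_k(p')_+\|-1/4)$. The claim for $i=k$ then shows that $V_k$ has decreased by at least $2^{-j}h/3$.

If $g_j(p')$ or $g_{j+1}(p')$ is positive, apply the claim to its maximizing $\nu$ and use $\nu_1+\nu_2\ge1$. ∎

### A.3 The min-max instance

Let $\varphi_j$ be a Hilbert space feature map for the Gaussian kernel

$$\langle\varphi_j(p),\varphi_j(p')\rangle=K_j(p,p')=\exp(-4^j\|p-p'\|^2).$$

Its first and second derivatives in a direction $u$ have norms $\sqrt2\,2^j\|u\|$ and $\sqrt{12}\,4^j\|u\|^2$.

Fix a $C^2$ function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[2,\infty)$, and has $\sigma'>0$ in between. It satisfies $\sigma'\le C\sqrt\sigma$. For $p\in P$ and $s\in[2,N]$, write $\sigma_j=\sigma(s-j)$ and define the *atom*

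$$x(p,s)=\big(\sigma_j\varphi_j(p),\ \sigma_j,\ \sigma_j^2\big)_{j=0}^N .$$

Let $\mathcal X$ be the closed convex hull of the atoms. It is compact, and each of its points is the mean of a probability measure on atoms. Write the $j$-th block of $x$ as $(z_j,m_j,m_j')$, and put $m_j=0$ for $j>N$.

The maximizer chooses nonnegative measures $\mu_{j\nu}$ on $P_j$, for $\nu\in\mathcal A_j$. Each $\mu_j=\sum_\nu\mu_{j\nu}$ must have mass at most $1$, and the total mass must be at most $J+2$. The vector $y$ lists the mass and the integral of $\varphi_j$, for every $\mu_{j\nu}$ and every $\mu_j$.

These vectors form a compact convex set $\mathcal Y$ of diameter at most $C\sqrt J$. Let $\mathcal Y_\xi$ be the compact convex subset obtained when every $\mu_{j\nu}$ is supported on $\{p':g_{j\nu}(p',\xi)\ge1\}$. It contains $0$. Define

$$R(x,y)=\sum_j\int\big(\langle z_j,\varphi_j\rangle-\tfrac12m_j-m_{j+J}\big)\,d\mu_j,$$

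$$\Pi_j(x,\xi)=\sup\big\{(\langle z_j,\varphi_j(p')\rangle-\tfrac12m_j)_+:\ p'\in P,\ g_j(p',\xi)\ge\theta^{-2}\big\},$$

where an empty supremum is $0$. The loss is

$$F(x,y,\xi)=\sum_j(m_j'-\|z_j\|^2)+c_1\Big[-\kappa\sum_jm_j+A\sum_j\Pi_j(x,\xi)+R(x,y)-\Lambda\operatorname{dist}(y,\mathcal Y_\xi)\Big]. \tag{7}$$

Here $\Lambda=C\sqrt J/\theta$ with $C$ large. The absolute constants $\kappa$ (small), $A$ (large) and $c_1$ (small) are chosen in this order.

Since $R$ is bilinear, $F$ is $2$-weakly convex in $x$ and concave in $y$ on the ambient spaces. On $\mathcal X\times\mathcal Y$, its subgradients have norm at most $C\sqrt N$ in $x$ and $C\sqrt J/\theta$ in $y$. Neither $F$ nor the domains depend on the hidden vectors.

Let $Q(g)=(e^{-(1-g)_+^2}-\frac12)_+$. This function is nondecreasing, vanishes for $g\le0.16$, and equals $1/2$ for $g\ge1$.

**Lemma 4.** *For large $d$ and every atom $x=x(p,s)$,*
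$$\max_{y\in\mathcal Y}\big\{R(x,y)-\Lambda\,\mathbb E_\xi\operatorname{dist}(y,\mathcal Y_\xi)\big\}=\sum_jY_j+O(J\theta),\qquad Y_j=\big(\sigma_jQ(g_j(p))-\sigma_{j+J}\big)_+ .$$

*Proof.* The integrand of $R$ at level $j$ is $R_j(p')=\sigma_j(K_j(p,p')-\frac12)-\sigma_{j+J}$. It is nonpositive unless $s-J-2<j<s$. Call these levels *active*. There are at most $J+2$ of them.

*Lower bound.* For each $j$ with $Y_j>0$, take a maximizing $\nu$. Move from $p$ in the direction $G_{j\nu}(p)$ by the distance $2^{-j}((1-g_j(p))_++8\theta)$. By Lemma 3(b), the resulting point $p'\in P_j$ has $g_{j\nu}(p')\ge1+\theta$. Also $R_j(p')\ge Y_j-C\theta$. Put a unit mass at each such point. By (5), the resulting $y$ lies in $\mathcal Y_\xi$ with probability $1-o(1)$.

*Upper bound.* By (5), at a cost of $o(1)$ we may consider only those $\xi$ for which $|g_{j\nu}(p,\xi)-g_{j\nu}(p)|\le1$ for all $j,\nu$.

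Take an active level with $g_j(p)<1$. Call $\nu$ *near* if $g_{j\nu}(p)\ge-\theta^{-2}$. For near $\nu$, let $\Delta=1-g_{j\nu}(p)$. Set $\beta_{j\nu}=2\sigma_j\Delta$ if $\Delta\le2$, and $\beta_{j\nu}=2\sigma_j/\Delta$ otherwise. Define
$$\Gamma_{j\nu}=(g_{j\nu}(p,\xi)-1)\varphi_j(p)+2^{-j-1}\varphi_j'(p)[G_{j\nu}(p,\xi)],$$
where the bracket denotes a directional derivative. Lemma 3(b) gives, uniformly on $P_j$,
$$\langle\Gamma_{j\nu},\varphi_j(p')\rangle=K_j(p,p')\,(g_{j\nu}(p',\xi)-1)+O(\theta). \tag{8}$$

Define a linear functional $R_\xi(y)$ as a sum over the active levels. A level with $g_j(p)\ge1$ contributes $\int R_j\,d\mu_j$. Any other active level contributes
$$\sum_{\nu\text{ near}}\int\big(R_j+\beta_{j\nu}\langle\Gamma_{j\nu},\varphi_j\rangle\big)\,d\mu_{j\nu}.$$
We have $\beta_{j\nu}\le C/(1+\Delta)$ and $\|\Gamma_{j\nu}\|\le\Delta+1+2/\theta$. So Lemma 3(c) gives $\|R_\xi\|\le C\sqrt J/\theta$. Also $\|R(x,\cdot)\|\le C\sqrt N$. Thus $\|R(x,\cdot)-R_\xi\|\le\Lambda$.

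If $\nu$ is not near and $g_{j\nu}(p',\xi)\ge1$, then $2^j\|p'-p\|>1$ by Lemma 3(b), so $R_j(p')\le0$. Together with (8), this shows that $R\le R_\xi+CJ\theta$ on $\mathcal Y_\xi$. Consequently,
$$R(x,y)-\Lambda\operatorname{dist}(y,\mathcal Y_\xi)\le R_\xi(y)+CJ\theta\qquad\text{for all }y\in\mathcal Y .$$

Now fix $y$ and take expectations. By (5), we may replace $g_{j\nu}(p',\xi)$ in (8) by $g_{j\nu}(p')$. With $\varrho=2^j\|p'-p\|$, Lemma 3(b) then bounds the integrand of a near $\nu$ by
$$e^{-\varrho^2}\big(\sigma_j+\beta_{j\nu}(\varrho-\Delta)\big)-\tfrac12\sigma_j-\sigma_{j+J}+C\theta .$$
If $\Delta\le2$, the first term is at most $\sigma_je^{-\varrho^2+2\Delta(\varrho-\Delta)}\le\sigma_je^{-\Delta^2}$. If $\Delta>2$, it is at most $\sigma_j\varrho e^{-\varrho^2}\le\sigma_j/2$. In both cases the integrand is at most $Y_j+C\theta$.

At a level with $g_j(p)\ge1$, we have $R_j\le Y_j$ directly. The mass constraints finish the proof. ∎

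### A.4 Nearly stationary points solve every task

For the loss (7), let $\hat x\in\mathcal X$ and let $x^+$ minimize $\psi+2\|\cdot-\hat x\|^2$ over $\mathcal X$. Suppose that

$$4\|\hat x-x^+\|\le\epsilon_0, \tag{9}$$

where $\epsilon_0$ is a sufficiently small absolute constant.

**Lemma 5.** *The point $x^+$ is an atom.*

*Proof.* We first record some geometry. For $a=(p,s)$, let $\Phi(a)=(\sigma_j\varphi_j(p))_j$. For $b=(p',s')$ with $s'\le s$, put $\varrho=s-s'+2^s\|p-p'\|$. Write $|x|_1$ for the sum of the norms of the blocks of $x$.

Looking at the level with $s-j\in[\frac12,\frac32)$ gives
$$\|\Phi(a)-\Phi(b)\|\ge c\min\{1,\varrho\},\qquad\langle\partial_s\Phi(a),\Phi(a)-\Phi(b)\rangle\ge c\min\{1,\varrho^2\}. \tag{10}$$
In the second inequality, all other levels contribute nonnegative terms.

Suppose $\varrho\le1$. Along the segment from $a$ to $b$, block $j$ has first and second derivatives of norm at most $C2^{j-s}\varrho$ and $C2^{j-s}\varrho^2$. It vanishes for $j\ge s$. Therefore
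$$|x(a)-x(b)|_1\le C\varrho,\qquad\Big|x\Big(\frac{a+b}2\Big)-\frac{x(a)+x(b)}2\Big|_1\le C\varrho^2. \tag{11}$$

For arbitrary $\varrho$,
$$|x(a)-x(b)|_1\le C\big(1+\|\Phi(a)-\Phi(b)\|^2\big). \tag{12}$$
Indeed, apart from four levels, each nonzero block of $\Phi(a)-\Phi(b)$ is of one of two kinds. Either its norm is at least $1$, or $2^j\|p-p'\|<1$ and its norm is at most $\sqrt2\,2^j\|p-p'\|$.

Now, $\psi$ is the first sum in (7) plus a convex function that is $CAc_1$-Lipschitz in each block. Represent $x^+$ by a probability measure $\mu$ on atoms, and let $z=\mathbb E_\mu\Phi$. By the optimality condition for $x^+$, every point in the support of $\mu$ minimizes
$$b\mapsto\|\Phi(b)-z\|^2+\langle\zeta,x(b)\rangle. \tag{13}$$
Here $\zeta$ is a fixed vector whose blocks have norm at most $c_0=CAc_1+\epsilon_0$. We can make $c_0$ as small as we wish.

Let $a$ be a support point with the largest $s$. If $s>2$, the left derivative of (13) in $s$ is nonpositive at $a$. So (10) gives $\mathbb E_\mu\min\{1,\varrho^2\}\le Cc_0$. If $s=2$, the same bound holds because $P$ has tiny diameter.

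Let $b$ be a support point maximizing $r=\|\Phi(b)-\Phi(a)\|$. By Markov's inequality and (11),
$$\|z-\Phi(a)\|\le Cc_0^{1/3}(1+r).$$
Since (13) has equal values at $a$ and $b$, inequality (12) yields
$$r^2\le Cc_0^{1/3}r(1+r)+Cc_0(1+r^2).$$
Thus $r\le Cc_0^{1/3}$. By (10), $\varrho\le Cr$ for this pair, and also $\|z-\Phi(a)\|\le r$.

By (11), the value of (13) at $(a+b)/2$ exceeds its minimum by at most $-r^2/4+Cr^3+Cc_0r^2$. This is negative unless $r=0$. Hence $\mu$ is a point mass. ∎

**Lemma 6.** *If $x^+=x(p,s)$, then $s>N-1$ and $V_T(p)\le2^{-N}$.*

*Proof.* The first sum in (7) vanishes on atoms. By Lemma 4, $\psi(x(p,s))=c_1\Psi(p,s)+O(J\theta)$, where
$$\Psi=-\kappa\sum_i\sigma_i+A\sum_i\sigma_i\pi_i(p)+\sum_i\big(\sigma_iQ(g_i(p))-\sigma_{i+J}\big)_+ .$$
Here $\sigma_i\pi_i(p)=\mathbb E_\xi\Pi_i$, and $\pi_i(p)\in[0,\frac12]$ does not depend on $s$. By (5) and Lemma 3(a,b), $\pi_i=\frac12-o(1)$ if $U_i\ge4\theta^{-2}$, and $\pi_i=o(1)$ if $U_i\le1$.

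Let $j$ satisfy $s-j\in[\frac12,\frac32)$, and let $h$ be a small constant. Changing $s$ by at most $h$ affects only $\sigma_{j-1},\sigma_j,\sigma_{j+1}$, and $\sigma_j$ changes at rate at least $c$. In each of the following cases we decrease $\Psi$ by a constant multiple of $h$.

*Case 1: $U_j\ge4\theta^{-2}$.* Decrease $s$ by $h$. The middle term of $\Psi$ falls by at least $cAh$. The other terms rise by at most $Ch$. This suffices for large $A$.

*Case 2: $1/4<U_j<4\theta^{-2}$.* Decrease $s$ by $h$. Lemma 3(a) gives $Q(g_j)\ge1/20$, and $Q(g_i)=0$ for $i\le j+1-J$. So the last sum falls by at least $ch$, and the middle term does not rise. The first term rises by at most $C\kappa h$. This suffices for small $\kappa$.

*Case 3: $U_j\le1/4$ and $s\le N-1$.* Move to $(p',s+h')$, where $p'$ is given by Lemma 3(d) and $h'=\kappa'h$. At both points the middle term is $o(1)$, and $Q(g_i)=0$ for $i<j$.

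Let $i\in\{j,j+1\}$. Then $\sigma_{i+J}=0$ and $g_i(p)\le0.52$. If $Q(g_i(p'))=0$, the $i$-th term of the last sum does not rise. Otherwise $Q(g_i)$ has fallen by at least $h/6$, because $Q'\ge1/2$ wherever $Q>0$ and $g\le0.52$. The term then rises by at most
$$-\sigma_ih/6+C(\sqrt{\sigma_i}\,h'+h'^2)\le C\kappa'h'.$$
Meanwhile the first term of $\Psi$ falls by at least $c\kappa h'$. This suffices for a small constant $\kappa'$.

In each case, (11) shows that the new atom is within $Ch$ of $x^+$. By minimality of $x^+$ and (9), $\psi$ can fall by at most $C\epsilon_0h+Ch^2$ there. Thus
$$c\,c_1h-CJ\theta\le C\epsilon_0h+Ch^2.$$
This is false when $h$, $\epsilon_0$ and then $\theta$ are small enough.

So none of the three cases occurs. Hence $s>N-1$ and $U_j\le1/4$. Since $j\ge N-2$, we get $V_T\le2^{-N}$. ∎

### A.5 Completing the proof

**Decoding.** Given an estimator's output $\hat x$, choose measurably a nearest atom $x(\hat p,\hat s)$. This choice does not use the hidden vectors. Suppose that Lemma 1(c) and (9) hold. Then Lemmas 5 and 6, together with (10), give $\|\hat p-p\|\le C2^{-N}$. By (4) and (6),
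$$\bar S_k(\hat q)\ge\tfrac14-C2^{-N}/w_T\ge\tfrac15\qquad\text{for all }k.$$
By Lemma 2, if $n\le cT/\theta^2$ and $d$ is large, then (9) has probability at most $1/10$. The same bound therefore holds for some fixed value of the hidden vectors.

**Finite dimension.** Replace $\mathcal X$ and $\mathcal Y$ by the convex hulls of finite $\iota$-nets, and restrict $F$ to their linear spans. This changes $\psi$ by $O(\iota)$. By strong convexity, it changes $x^+$ by $O(\sqrt\iota)$. These bounds are uniform in $\hat x$ and the hidden vectors. For small $\iota$, near $(\epsilon_0/2)$-stationarity in the restricted problem thus implies (9).

**Scaling.** Put $\lambda=4\epsilon/(\rho\epsilon_0)$, $\eta=\rho\lambda^2/2$ and $\lambda'=cD/\sqrt J$. Use the loss $\eta F(x/\lambda,y/\lambda',\xi)$ on $\lambda\mathcal X\times\lambda'\mathcal Y$. It is $\rho$-weakly convex in $x$. Near $\epsilon$-stationarity for it corresponds to near $(\epsilon_0/2)$-stationarity before scaling.

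Assumption 1 holds provided that
$$C\lambda\sqrt N\le\min\{D,M/\rho\}\qquad\text{and}\qquad C\eta J/(D\theta)\le M.$$
We can satisfy both with $\theta=\Theta(\epsilon^2\log(1/\epsilon))$ and $T=\Theta(\epsilon^{-2}/\log(1/\epsilon))$, with constants depending on $\rho,M,D$. For small $\epsilon$ we then have $T\le\theta^{-2}$ and $T/\theta^2=\Theta(\epsilon^{-6}/\log^3(1/\epsilon))$. ∎

## B Proof of Theorem 2

In this appendix $c=10^{-3}$ and $G=M+2\rho D$. Let $\eta=c'\epsilon^2/\rho$ for a small absolute constant $c'$. Choose

$$K=\Big\lceil\frac{\rho D^2+3MD}\eta\Big\rceil,\qquad S=\Big\lceil\frac{\max\{G^2/\rho,LD^2\}}{c\eta}\Big\rceil,\qquad\alpha=\frac\eta{G^2},\qquad\beta=\frac cL,$$

$$q=\Big\lceil\frac M{\sqrt{L\eta}}\Big\rceil,\qquad n_1=\Big\lceil\frac{M^2D^2}{\eta^2}\Big\rceil,\qquad n_2=\Big\lceil\frac{qLD^2}\eta\Big\rceil .$$

The number of samples is at most $K(S+n_2)+\lceil K/q\rceil n_1$, which has the stated order.

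Let $b_k=v_k-\nabla_yf(z_k)$. Stage $k$ addresses the convex-concave function
$$f_k(x,y)=f(x,y)+\rho\|x-x_k\|^2+\langle b_k,y\rangle.$$
Let $z_k^*$ be a saddle point of $f_k$, and let $A_k=(\partial_xf_k,-\nabla_yf_k)$. Define a pseudometric $\Delta$ by
$$\Delta(z,z')^2=\max\Big\{\rho\|x-x'\|^2,\ \tfrac1L\,\mathbb E\|\nabla_yF(z,\xi)-\nabla_yF(z',\xi)\|^2\Big\}.$$

**Lemma 7.** *For feasible $z,z'$ and all $a\in A_k(z)$, $a'\in A_k(z')$,*
$$\Delta(z,z')^2\le\langle a-a',z-z'\rangle\qquad\text{and}\qquad\Delta(z,z')^2\le\rho D^2+2MD.$$

*Proof.* Let $B=f(x,y)+\langle\nabla_yf(x,y),y'-y\rangle-f(x,y')$, so that $0\le B\le2MD$. Strong convexity in $x$ gives
$$\langle a,z-z'\rangle\ge f_k(x,y')-f_k(x',y)+B+\tfrac\rho2\|x-x'\|^2.$$
Adding the symmetric inequality yields $\langle a-a',z-z'\rangle\ge\rho\|x-x'\|^2+B$.

Each sample loss is concave and $L_y$-smooth in $y$. Therefore
$$\mathbb E\|\nabla_yF(x,y,\xi)-\nabla_yF(x,y',\xi)\|^2\le2L_yB.$$
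Hence $\mathbb E\|\nabla_yF(z,\xi)-\nabla_yF(z',\xi)\|^2\le2L_x^2\|x-x'\|^2+4L_yB$. This gives $\Delta^2\le\rho\|x-x'\|^2+B$, and both claims follow. ∎

Put $r_k=\Delta(z_k,z_k^*)$ and $e_k=\Delta(z_{k+1},z_k^*)$. Let $\mathsf R,\mathsf E,\mathsf B,\mathsf P$ be the averages over $0\le k<K$ of the expectations of $r_k^2$, $e_k^2$, $D\|b_k\|$ and $\rho\|x_k-x_k^+\|^2$, respectively. We derive four inequalities among them.

**Inner loop.** The dual direction at $z^t$ differs from $\nabla_yf_k(z_k^*)$ by at most $2L(\Delta(z^t,z_k^*)^2+r_k^2)$ in mean square. Also, $y_k^*$ is fixed by the exact projected ascent step at $z_k^*$.

Let $W_t=\|x^t-x_k^*\|^2/\alpha+\|y^t-y_k^*\|^2/\beta$. Nonexpansiveness of the projections, optimality of $x_k^*$ and Lemma 7 give
$$\mathbb E_tW_{t+1}\le W_t-(2-2c)\Delta(z^t,z_k^*)^2+\alpha G^2+2cr_k^2.$$
We have $W_0/S\le cr_k^2+\eta$. Summing over $t$ yields
$$\mathsf E\le3c\,\mathsf R+2\eta. \tag{14}$$

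**Tracking error.** Between restarts, $b_k$ is a martingale. Its increments have conditional variance at most $L(r_{k-1}+e_{k-1})^2/n_2$. Therefore $\mathsf B^2\le\eta^2+2\eta(\mathsf R+\mathsf E)$, and
$$\mathsf B\le c(\mathsf R+\mathsf E)+\big(1+\tfrac1{2c}\big)\eta. \tag{15}$$

**Descent.** The points $x_k^*$ and $x_k^+$ minimize two $\rho$-strongly convex functions whose difference has oscillation at most $D\|b_k\|$. So $\rho\|x_k^*-x_k^+\|^2\le D\|b_k\|$. Moreover,
$$\psi_\gamma(x_{k+1})\le\psi_\gamma(x_k)-\rho\|x_k-x_k^+\|^2+\rho\|x_{k+1}-x_k^+\|^2.$$
Telescoping, and using $\psi_\gamma(x_0)-\min_{\mathcal X}\psi\le MD$, gives
$$\mathsf P\le\eta+2\mathsf E+2\mathsf B. \tag{16}$$

**Movement of the saddle point.** The operators $A_k$ and $A_{k-1}$ differ by a constant vector. Lemma 7 and the two optimality conditions give
$$\Delta(z_k^*,z_{k-1}^*)^2\le2\rho\|x_k-x_{k-1}\|\,\|x_k^*-x_{k-1}^*\|+D\|b_k-b_{k-1}\|.$$
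Hence
$$\Delta(z_k^*,z_{k-1}^*)^2\le4\rho\|x_k-x_{k-1}\|^2+2D\|b_k-b_{k-1}\|.$$
We also have $r_k\le e_{k-1}+\Delta(z_k^*,z_{k-1}^*)$ and
$$\rho\|x_{k+1}-x_k\|^2\le3\big(e_k^2+D\|b_k\|+\rho\|x_k-x_k^+\|^2\big).$$
Since $r_0^2/K\le\eta$ by Lemma 7, it follows that
$$\mathsf R\le\eta+26\,\mathsf E+32\,\mathsf B+24\,\mathsf P. \tag{17}$$

Substituting (14)–(16) into (17) gives $\mathsf R\le\mathsf R/2+O(\eta)$. So all four averages are $O(\eta)$, with absolute constants. Finally,
$$\mathbb E\|\nabla\psi_\gamma(\hat x)\|^2=4\rho\,\mathsf P\le\epsilon^2$$
when $c'$ is small enough. ∎
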